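# How steep can an optimal linear bound be? The geometric factor and the worst case of SOL

Claude

*Autonomous unpublished manuscript*

## Abstract

The SOL algorithm of Biktairov and Deshmukh computes nearly optimal linear upper bounds of a Lipschitz function on a convex region $R\subset\mathbb R^d$. Its analysis uses a geometric factor $G(R)$, the largest ratio of the slope of an optimal bound to the Euclidean Lipschitz constant of the function. They evaluate this factor only for $d=1$, where it is $1$.

We relate $G$ to the location of geometric medians and prove sharp bounds for $d\ge2$. Every box has $G=\sqrt2$. Axis-parallel $\ell_p$ balls have $G\le\sqrt2$ for $p\ge3/2$, whereas $G=\Theta(d^{3/2-p})$ for $1<p<3/2$. For $d\ge3$, ellipsoids have $G=1$, and every other convex body has linear images with arbitrarily large $G$. After the best linear change of coordinates, the worst case is exactly $\sqrt d$ for centrally symmetric bodies and $\Theta(d)$ for general ones.

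We also show that the $O(\varepsilon^{-2d})$ time bound for adaptive SOL is attained. This holds for its first soundness condition with a fixed factor, for tolerances in narrow intervals accumulating at zero, and when each iteration scans the sample.

## 1 Introduction

Robustness certifiers replace each nonlinearity of a neural network by linear bounds that are valid on a region of possible inputs. Biktairov and Deshmukh [2] showed that the upper bound of least discrepancy volume is the one that is lowest at the region's center of mass. Their algorithm SOL approximates it by repeatedly solving a linear program on a sample and refining the sample.

Passing from the sample to the whole region requires control of the slope. In one dimension an optimal bound is never steeper than the function. In higher dimensions it can be, and [2] accounts for this by a factor $G$. The sample spacing in their analysis is proportional to $1/(1+G)$, so the sample size grows like $(1+G)^d$. The factor is also intrinsic: optimal slopes are the supergradients of the concave envelope at the center of mass.

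Two questions remain open in that analysis. The factor $G$ is neither evaluated nor bounded for $d\ge2$. The worst-case time of SOL is left between $\Omega(\varepsilon^{-d})$ and $O(\varepsilon^{-2d})$. We address both, with Lipschitz constants measured in the Euclidean norm.

- We identify $G$ with the largest distance between the center of a unit ball and a weighted median of points in that ball (Theorem 1).
- We prove that $G=\sqrt2$ for every box with $d\ge2$. We also show that the factor $2$ is valid for all sufficiently dense samples of a box (Section 4.1).
- For axis-parallel $\ell_p$ balls with $p>1$, we prove that $G$ is bounded independently of $d$ exactly when $p\ge3/2$. We find the limiting constant on one side of this threshold and the growth exponent on the other (Theorem 3).
- We show that for $d\ge3$ only ellipsoids keep $G$ bounded under all linear maps (Theorem 4). We determine how far a change of coordinates can reduce $G$, exactly for symmetric bodies and up to a constant in general (Theorem 5).
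- We construct instances, with specially chosen tolerances, on which adaptive SOL under its first soundness condition makes $\Omega(\varepsilon^{-d})$ iterations on $\Omega(\varepsilon^{-d})$ points each (Theorem 6).

## 2 Related work

The closest work is [2], which introduces $G$ and proves the slope inequality (1) below. LinSyn [11] also solves a linear program on a sample, but verifies the result with an SMT solver. The description of an optimal bound by its contact points is classical in one-sided approximation [3]. Sample counts for certified Lipschitz maximization are studied in [1, 13]. There the bound is a constant, so no slope arises.

Laraki [10] proved that taking convex envelopes preserves Lipschitz continuity, with a uniform loss, exactly on polytopes. That result concerns the whole region, including its boundary. At the center of mass the picture is different: ellipsoids lose nothing, while polytopes can lose a factor of order $d$ in all coordinates.

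Theorem 1 connects our problem to location theory. In a normed plane some weighted median lies in the convex hull of the data [12]. In higher dimensions this property characterizes inner product spaces [4]. For symmetric regions, Theorem 4 is that classical phenomenon transferred through Theorem 1, and its proof uses the theorem of Kakutani and James [8, 6]. The constant $\sqrt2$ for boxes corresponds to the inequality $|\text{mean}-\text{median}|\le\text{standard deviation}$ [5]. We know of no earlier version of the threshold $p=3/2$ or of the lower bounds in Theorem 5.

## 3 Slopes of optimal bounds

Throughout, $R\subset\mathbb R^d$ is compact and convex, has nonempty interior, and has its center of mass at $0$. We write $|\cdot|$ for the Euclidean norm and $h(y)=\max_{x\in R}y\cdot x$ for the support function. A *maximizer* of $y$ is a point of $R$ attaining $h(y)$. The maximizers of $y$ are the subgradients of $h$ at $y$.

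**Definition (Optimal bound).** *Let $S\subseteq R$ be compact with $0\in\operatorname{conv}S$. An optimal bound of $f$ on $S$ is a function $g(x)=a\cdot x+c$ that minimizes $g(0)$ subject to $g\ge f$ on $S$.*

For $S=R$ these are the bounds of least discrepancy volume [2, Proposition 1]. For finite $S$ they solve the discrete problem of SOL.

**Definition (Geometric factor).** *$G(R)$ is the supremum of $|a|$ over all $1$-Lipschitz $f$ and all optimal bounds of $f$ on $R$. The factor $G_u(R)$ is the same supremum over functions whose optimal bound is unique.*

Linear functions show that $1\le G_u\le G$. A lower bound on $G_u$ means that steepness cannot be avoided by breaking ties well.

**Proposition 1.** *Let $g$ be an optimal bound on $S$ of a continuous $f$, and let $C=\{x\in S:g(x)=f(x)\}$. Then $0\in\operatorname{conv}C$. If $f$ is $1$-Lipschitz, every $x\in C$ satisfies*
$$a\cdot(x-z)\le|x-z|\qquad\text{for all }z\in S.\tag{1}$$

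*Proof.* If $0\notin\operatorname{conv}C$, some affine $\psi$ is positive on $C$ and negative at $0$. The gap $g-f$ is bounded away from zero on the compact set $S\cap\{\psi\le0\}$. Hence $g+t\psi$ is a better upper bound for small $t>0$, a contradiction. Inequality (1) follows from $g(z)\ge f(z)\ge g(x)-|x-z|$. $\square$

A *configuration* is a finite family of pairs $(x_i,y_i)$ in which $x_i$ is a maximizer of $y_i$ and $0\in\operatorname{conv}\{x_i\}$. It is *full* if $0$ is interior to this hull. Equivalently, the $x_i$ span $\mathbb R^d$ and have a vanishing combination with all coefficients positive. This last condition is unaffected by rescaling each $x_i$ by a positive number.

**Theorem 1.** *We have*
$$G(R)=\sup\frac{|b|}{\max_i|y_i-b|},\tag{2}$$
*where the supremum is over all configurations and all $b\ne0$. The supremum over full configurations is at most $G_u(R)$. For an invertible linear map $T$, the same statements hold for $G(TR)$ and $G_u(TR)$ with configurations of $R$ and the norm $N(y)=|T^{-\top}y|$ in place of $|\cdot|$.*

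*Proof.* Let $a\ne0$ be an optimal slope on $R$. By Proposition 1, finitely many contact points $x_i$ have $0$ in their hull, and
$$\min_{z\in R}\ \max_{|e|\le1}\ (a+e)\cdot(z-x_i)\ge0 .$$
By the minimax theorem there is $e_i$ with $|e_i|\le1$ such that $x_i$ is a maximizer of $y_i=-a-e_i$. With $b=-a$, the ratio in (2) is at least $|a|$.

Conversely, take a configuration and $b\ne0$. The $y_i$ cannot all equal $b$, since then $b\cdot x_i=h(b)>0$ for all $i$. Rescale $b$ and the $y_i$ so that $\max_i|y_i-b|=1$. Put $a=-b$ and
$$f(z)=\max_i\big(a\cdot x_i-|z-x_i|\big).$$
This function is $1$-Lipschitz. For $z\in R$,
$$a\cdot(z-x_i)=y_i\cdot(x_i-z)+(y_i-b)\cdot(z-x_i)\ge-|z-x_i|.$$
So $f(z)\le a\cdot z$, with equality at each $x_i$.

Write $0=\sum\lambda_ix_i$ as a convex combination. Every upper bound $g$ has $g(0)=\sum\lambda_ig(x_i)\ge0$, so $a\cdot z$ is optimal. If the configuration is full, we may take all $\lambda_i>0$. An optimal $g$ then equals $a\cdot z$ at all the $x_i$, and hence everywhere.

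Finally, $x$ maximizes $y$ over $R$ exactly when $Tx$ maximizes $T^{-\top}y$ over $TR$. $\square$

The proof shows that $a$ is an optimal slope for some $1$-Lipschitz function exactly when the points satisfying (1) have $0$ in their hull. Thus our $G(R)$ equals the quantity defined in [2, Section 4.2.1].

The condition $\sum\lambda_ix_i=0$ says that $c=0$ minimizes $\sum\lambda_ih(y_i-c)$. In other words, $0$ is a weighted median of the $y_i$ for the possibly asymmetric distance $h$. Formula (2) measures how far this median can be from the center of a unit ball containing the data.

## 4 The geometric factor

From here through Section 4.4 we assume $d\ge2$. We write $\mathbf 1$ for the all-ones vector.

### 4.1 Boxes

We begin with a bound that also covers finite samples.

**Proposition 2.** *Let $R=\prod_j[-r_j,r_j]$ and $r=\min_jr_j$. Suppose every point of $R$ is within $\delta\ge0$ of $S$. If $a$ is an optimal slope on $S$ of a $1$-Lipschitz function, then for all $0<\rho<r$,*
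$$|a|\sqrt{\frac{r-\rho}{2r-\rho}}\le1+(1+|a|)\frac{\delta}{\rho}.\tag{3}$$

*Proof.* After reflections, $a_j\ge0$ for all $j$. For a contact point $x$, let $J=\{j:x_j\ge\rho-r_j\}$. Let $a_J$ be $a$ with the coordinates outside $J$ set to zero.

If $a_J\ne0$, the point $w=x-\rho a_J/|a_J|$ lies in $R$. Choose $z\in S$ within $\delta$ of $w$. By (1),
$$\rho|a_J|=a\cdot(x-w)\le|x-z|+|a|\delta\le\rho+(1+|a|)\delta .$$
So $|a_J|$ is always at most the right side of (3).

By Proposition 1 there is a random contact point with mean zero. If $\pi_j$ is the probability that $j\in J$, then $0\le\pi_jr_j+(1-\pi_j)(\rho-r_j)$. Hence $\pi_j\ge(r-\rho)/(2r-\rho)$. Now use $\mathbb E|a_J|^2=\sum_j\pi_ja_j^2$. $\square$

Taking $\rho=r/2$ gives $|a|<2$ whenever $\delta\le r/40$. If the initial cubes of SOL tile a box and have half-diagonal at most $r/40$, all later samples satisfy this condition. The factor $2$ is then valid throughout the run, in any dimension.

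**Theorem 2.** *Every box has $G(R)=\sqrt2$ and $G_u(R)\ge\sqrt{2-2/d}$.*

*Proof.* For the upper bound, take $S=R$, $\delta=0$ and $\rho\to0$ in (3). For the lower bound on $G$, use (2) with
$$b=e_1+e_2,\qquad y_1=e_1,\qquad y_2=e_2,\qquad x_1=-x_2=r_1e_1-r_2e_2 .$$

The bound on $G_u$ is trivial for $d=2$. For $d=2k-1\ge3$, put $b=\mathbf 1$. For each $k$-element set $J$, let $y_J$ be $b$ with the coordinates in $J$ set to zero. Pair it with the vertex $x_J$ that is negative exactly on $J$. Also pair $b$ with the positive vertex.

Since $k>d/2$, the sum of the $x_J$ is a negative multiple of the positive vertex. These vertices span $\mathbb R^d$, so the configuration is full. Its ratio is $\sqrt{d/k}=\sqrt{2-2/(d+1)}$. For even $d\ge4$, use the first $d-1$ coordinates and give the last coordinate of each vertex both signs. $\square$

### 4.2 $\ell_p$ balls

For $3/2\le p<\infty$ define
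$$\gamma(p)=\left(1+\sup_{t\in\mathbb R}\frac{\sinh^2(\alpha t)}{\cosh^2t}\right)^{1/2},\qquad\alpha=\frac{2-p}{p-1}.$$
Here $|\alpha|\le1$, so $\gamma(p)\le\sqrt2$. In particular $\gamma(2)=1$ and $\gamma(3/2)=\sqrt2$.

**Theorem 3.** *Let $R=\{x:\sum_j|x_j/r_j|^p\le1\}$ with arbitrary $r_j>0$.*

1. *If $3/2\le p<\infty$, then $G(R)\le\gamma(p)$. For fixed $p$, both $G(R)$ and $G_u(R)$ tend to $\gamma(p)$ as $d\to\infty$.*
2. *If $1<p<3/2$, then $G(R)\le3d^{3/2-p}$, and $G_u(TR)\ge\frac12d^{3/2-p}$ for every invertible $T$.*

*Proof.* Put $s=1/(p-1)$ and $\varphi(y)=\operatorname{sign}(y)|y|^s$, applied coordinatewise. The maximizer of $y\ne0$ is a positive multiple of $D\varphi(y)$, where $D=\operatorname{diag}(r_j^{s+1})$.

For the upper bounds, take a configuration with $\max_i|y_i-b|=1$. We may assume $|b|>1$, so no $y_i$ is zero. Absorbing the positive multiples into the weights gives a finitely supported random vector $Y$ with
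$$|Y-b|\le1,\qquad\mathbb E\,\varphi(Y_j)=0\quad\text{for all }j.\tag{4}$$
Put $\sigma_j^2=\mathbb E(Y_j-b_j)^2$, so that $\sum_j\sigma_j^2\le1$.

*Upper bound in 1.* We claim that every finitely supported real random variable $Z$ with $\mathbb E\varphi(Z)=0$ satisfies
$$\beta^2\le\gamma(p)^2\,\mathbb E(Z-\beta)^2\qquad\text{for all }\beta\in\mathbb R.\tag{5}$$
Summing (5) over the coordinates of $Y$ gives $|b|\le\gamma(p)$.

Inequality (5) is linear in the law of $Z$. The extreme laws subject to one moment constraint have at most two atoms. The case $Z=0$ is clear. Otherwise, after scaling, $Z$ equals $-M$ with probability $1/(1+M^s)$ and equals $1$ with the remaining probability. Its mean $\mu$ and variance $v$ satisfy
$$\frac{\mu^2}{v}=\frac{(M^s-M)^2}{(1+M)^2M^s}=\frac{\sinh^2((s-1)t)}{\cosh^2t},\qquad M=e^{2t},$$
and $s-1=\alpha$. By Cauchy–Schwarz,
$$\beta^2\le\Big(1+\frac{\mu^2}{v}\Big)\big(v+(\beta-\mu)^2\big).\tag{6}$$
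This proves (5). If $\mu\ne0$, equality holds in (6) at $\beta=\mu+v/\mu$.

*The limit in 1.* For $p=2$ there is nothing to prove. Otherwise fix $M$ with $\mu\ne0$, and put $b=(\mu+v/\mu)\mathbf 1$. Choose integers $0<k<d$ with $k/d\to1/(1+M^s)$. Then $M_d=((d-k)/k)^{1/s}$ tends to $M$.

Take all vectors $y$ with $k$ entries equal to $-M'$ and the others equal to $1$. Do this for two values of $M'$, one on each side of $M_d$ and both within $1/d$ of it. The vectors $\varphi(y)$ sum to a positive multiple of $\mathbf 1$ for one value and to a negative multiple for the other. Their differences span a space containing $\mathbf 1^\perp$. The maximizers therefore form a full configuration. By the equality case of (6), its squared ratio tends to $1+\mu^2/v$. Take the supremum over $M$.

*Upper bound in 2.* Now $s>2$. We claim that $b_j^2\le8\sigma_j^{4/s}$. Since $\sigma_j\le1$, this is clear if $b_j^2\le8\sigma_j^2$.

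Otherwise assume $b_j>0$, by symmetry. Chebyshev's inequality gives $Y_j\ge b_j/2$ with probability at least $1/2$. By (4),
$$\tfrac12(b_j/2)^s\le\mathbb E(Y_j)_+^s=\mathbb E(Y_j)_-^s\le\mathbb E|Y_j-b_j|^s\le\sigma_j^2 .$$
This proves the claim. Hölder's inequality now gives $|b|^2\le8d^{1-2/s}=8d^{3-2p}$.

*Lower bound in 2.* Let $N$ be the Euclidean norm associated with $T$ in Theorem 1. Put $w_j=\pm e_j/N(e_j)$ and $b=\sum_jw_j$. For random signs the mean of $N(b)^2$ is $d$, so we can fix signs with $N(b)\ge\sqrt d$.

For $M>(d-1)^{1/s}$, take
$$y_0=b,\qquad y_i=b-(1+M)w_i\quad(1\le i\le d).$$
Up to one invertible diagonal map and positive rescalings, their maximizers are $\mathbf 1$ and the vectors $\mathbf 1-(1+M^s)e_i$. These span $\mathbb R^d$. The last $d$ of them sum to $(d-1-M^s)\mathbf 1$, a negative multiple of the first. The configuration is therefore full, and its ratio is at least $\sqrt d/(1+M)$. Letting $M$ decrease gives
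$$G_u(TR)\ge\frac{\sqrt d}{1+(d-1)^{p-1}}\ge\tfrac12d^{3/2-p}.\qquad\square$$

### 4.3 Ellipsoids

The preceding upper bounds tolerate any stretching along the coordinate axes. We next ask which regions tolerate every linear map.

We use the theorem of Kakutani and James [8, 6]. It concerns a real normed space of dimension at least three. Suppose that for every hyperplane $H$ through $0$ there is $w\ne0$ with $\|y+tw\|\ge\|y\|$ for all $y\in H$ and $t\in\mathbb R$. Then the norm comes from an inner product.

**Theorem 4.** *Let $d\ge3$. If $R$ is an ellipsoid, then $G(R)=1$. Otherwise $G_u(R)>1$ and $\sup_TG_u(TR)=\infty$.*

*Proof.* For an ellipsoid, the maximizer of $y\ne0$ is a positive multiple of $Qy$ for a fixed invertible $Q$. A ratio above $1$ in (2) forces $y_i\cdot b>0$ for all $i$. No nontrivial nonnegative combination of the $Qy_i$ can then vanish. Hence $G(R)=1$.

Now suppose that some full configuration has $y_i\cdot u>0$ for all $i$, for a unit vector $u$. Taking $b=tu$ with $t$ large gives a ratio above $1$. Next rescale the $y_i$ so that $y_i\cdot u=1$, take $b=u$, and use
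$$N(y)^2=(y\cdot u)^2+\eta^2|y-(y\cdot u)u|^2 .$$
The ratio tends to infinity as $\eta\to0$. It remains to prove that $R$ is an ellipsoid if no such configuration exists.

*Step 1: a direction of increase for each half-space.* Fix a unit vector $u$. By assumption, $0$ is not interior to the hull of the maximizers of the vectors in $\{y:y\cdot u>0\}$. So some $w_u\ne0$ has nonnegative inner product with all these maximizers. They are subgradients of $h$, and $h$ is continuous, so
$$h(y+tw_u)\ge h(y)\qquad\text{whenever }y\cdot u\ge0,\ t\ge0.\tag{7}$$
If $w_u\cdot u\le0$, then (7) gives $h(u-tw_u)\le h(u)$ for all $t\ge0$. This is impossible because $0$ is interior to $R$. We may thus normalize $w_u\cdot u=1$. Then $h(u-w_u)\le h(u)$, so the $w_u$ are uniformly bounded.

*Step 2: the two sides agree.* The function $h$ is homogeneous and differentiable almost everywhere. By Fubini's theorem, for almost every $u$ it is differentiable at almost every point of $u^\perp$.

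For such $u$, the vector $v=w_u+w_{-u}$ lies in $u^\perp$. By (7), $\nabla h\cdot v\ge0$ almost everywhere on $u^\perp$. Since $h$ is Lipschitz, it is nondecreasing along $v$ in that hyperplane. So $h(-v)\le h(0)=0$, which gives $v=0$. Passing to limits, for every unit $u$ we obtain $w$ with
$$w\cdot u=1,\qquad h(y+tw)\ge h(y)\quad\text{for all }y\in u^\perp,\ t\in\mathbb R.\tag{8}$$

*Step 3: symmetry.* Let $h$ be differentiable at both $y$ and $-y$. Suppose the two gradients are not parallel. Their common orthogonal complement $W$ has dimension $d-2$, so some unit $u$ is orthogonal to both $W$ and $y$. The vector $w$ in (8) is orthogonal to both gradients, so $w\in W$. This contradicts $w\cdot u=1$.

The gradients are therefore parallel. Euler's identity $\nabla h(y)\cdot y=h(y)$ gives
$$\frac{\nabla h(-y)}{h(-y)}=-\frac{\nabla h(y)}{h(y)}.$$
Thus the locally Lipschitz function $\log h(y)-\log h(-y)$ has zero gradient almost everywhere on $\mathbb R^d\setminus\{0\}$. It is constant and odd, so it vanishes.

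Hence $h$ is a norm satisfying (8). By the theorem of Kakutani and James it is Euclidean, and $R$ is an ellipsoid. $\square$

### 4.4 The best coordinates

Theorem 4 shows that bad coordinates can make $G$ arbitrarily large. We now determine how much good coordinates can help. Let $B$ be the Euclidean unit ball.

**Proposition 3.** *If $rB\subseteq R\subseteq r'B$, then $G(R)\le r'/r$.*

*Proof.* Take a configuration with $\max_i|y_i-b|=1$ and $|b|>1$. Each $y_i$ is nonzero and makes an angle at most $\arcsin(1/|b|)$ with $b$. Some $x_i$ has $x_i\cdot b\le0$. For this $i$, the cosine of the angle between $x_i$ and $y_i$ is at most $1/|b|$. Therefore $r|y_i|\le h(y_i)=y_i\cdot x_i\le r'|y_i|/|b|$. $\square$

**Theorem 5.**

1. *Every centrally symmetric $R$ has a linear image with $G\le\sqrt d$. Every invertible linear image of the $\ell_1$ ball has $G\ge\sqrt d$.*
2. *Every $R$ has a linear image with $G\le d$. For $d\ge4$ there is a polytope all of whose invertible linear images have $G_u\ge d/12$.*

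*Proof.* John's theorem [7] places a symmetric body between $B$ and $\sqrt d\,B$. A body with center of mass $0$ and identity covariance lies between $\sqrt{(d+2)/d}\,B$ and $\sqrt{d(d+2)}\,B$ [9]. Proposition 3 gives both upper bounds. For the lower bounds, fix an arbitrary Euclidean norm $N$ as in Theorem 1.

*The $\ell_1$ ball.* Let $e=e_i$ be the basis vector of least $N$-norm. Choose signs so that $v=\sum_{j\ne i}\pm e_j$ has $N(v)^2\ge(d-1)N(e)^2$. The points $\pm e$ are maximizers of all positive multiples of $v\pm e$, respectively.

Let $2\theta$ be the $N$-angle between $v+e$ and $v-e$. Then
$$\cos2\theta=\frac{N(v)^2-N(e)^2}{N(v+e)\,N(v-e)}\ge\frac{N(v)^2-N(e)^2}{N(v)^2+N(e)^2}\ge1-\frac2d .$$
So $\sin\theta\le1/\sqrt d$. Take $b$ on the bisector, and let $y_\pm$ be its projections onto the two rays. The ratio is $1/\sin\theta\ge\sqrt d$.

*The polytope.* First let $d=2m$. Put $E=\{y\in\mathbb R^{m+1}:\sum y_i=0\}$ and $v_i=e_i-\mathbf 1/(m+1)$. Then $\sum v_i=0$, and $y\cdot v_i=y_i$ for $y\in E$. For a small $\eta>0$, let $R\subset E\times E$ be the convex hull of the points
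$$P_{kl}=\Big(v_k+\frac{v_l}m,\ \eta v_l\Big),\qquad P'_{kl}=\Big(\eta v_l,\ v_k+\frac{v_l}m\Big),\qquad k\ne l .$$

For fixed $l$, the average of the $P_{kl}$ is $(0,\eta v_l)$. Their differences are $(v_k-v_{k'},0)$. As $m\ge2$, the $P_{kl}$ therefore span $E\times E$ and sum to zero. So $0$ is interior to their hull. The polytope is invariant under permuting coordinates in both factors simultaneously. Only $0$ is fixed by all these maps, so $0$ is the center of mass.

For an index $j$, put
$$b=\Big(0,\,-\frac{m+1}2v_j\Big),\qquad y_{kl}=b+(2v_k+v_l,\,0).$$
Consider first $\eta=0$.

- Among the points $P_{k'l'}$, the inner product with $y_{kl}$ is largest exactly at $P_{kl}$. Its value there is $2-2/m\ge1$.
- Every coordinate of $-\frac{m+1}2v_j$ is at most $1/2$. So the inner product with each $P'_{k'l'}$ is at most $\frac12(1+1/m)\le3/4$.

Hence $P_{kl}$ is the maximizer of $y_{kl}$ for all $j,k,l$ once $\eta>0$ is small enough. We fix such an $\eta$, which does not depend on $N$. The pairs $(P_{kl},y_{kl})$ form a full configuration.

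Let $M_1=\max_kN(v_k,0)$ and $M_2=\max_jN(0,v_j)$. The polytope is invariant under exchanging the factors, so we may assume $M_2\ge M_1$. For $j$ attaining $M_2$, the ratio is at least
$$\frac{(m+1)M_2/2}{3M_1}\ge\frac{m+1}6\ge\frac d{12}.$$

For $d=2m+1$, use $R\times[-1,1]$. Append a zero to $b$ and to each $y_{kl}$, and use both maximizers $(P_{kl},\pm1)$. $\square$

The order $\sqrt d$ for symmetric bodies is also forced by functions with a unique optimal bound. This follows from Theorem 3 with $p$ close to $1$.

## 5 On the complexity of SOL

We recall adaptive SOL with its first soundness condition [2, Algorithm 1]. Take $R=[-\frac12,\frac12]^d$, a Lipschitz bound $L$, and a fixed value of the factor $G$. The algorithm starts from a uniform partition into $n_0^d$ cubes, with $n_0\ge2$.

Each iteration computes an optimal bound $g$ on the centers of the current cubes. It then splits into $2^d$ equal parts every cube whose center $x$ and half-diagonal $\delta$ satisfy
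$$(1+G)L\delta-\big(g(x)-f(x)\big)>\varepsilon.\tag{9}$$
It stops when no cube is split.

**Theorem 6.** *Fix $d\ge1$. For every $k\ge1$ there are a smooth $L$-Lipschitz function and a nondegenerate interval of tolerances $\varepsilon=\Theta(2^{-k})$ with the following property. However ties are broken, SOL makes $\Omega(\varepsilon^{-d})$ iterations, each on $\Omega(\varepsilon^{-d})$ sample points. If each iteration scans its sample, the running time is $\Omega(\varepsilon^{-2d})$.*

*Proof.* Say that a cube has level $j$ if it results from $j$ splits. There are $K=(2^kn_0)^d$ cubes of level $k$. Call their centers $x_1,\dots,x_K$, and let $\Delta$ be the value of $(1+G)L\delta$ at this level.

Any $d+2$ of the $x_i$ have a nontrivial affine dependence. Choose positive heights $t_i$ that violate one such dependence for every $(d+2)$-element subset. Let $f$ be a sum of smooth bumps with $f(x_i)=t_i$, vanishing at all other centers of level at most $k+1$. Scale the heights down until $f$ is $L$-Lipschitz.

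There are finitely many subsets. So for some $\theta_0>0$, no affine function is within $\theta_0$ of $f$ at $d+2$ of the $x_i$. Take
$$\varepsilon=\Delta-\theta,\qquad0<\theta\le\min(\theta_0,\Delta/2).$$

In the first $k$ iterations all sampled values are zero. Thus $g=0$, and every cube is split. Cubes of level $k+1$ are never split, because $\Delta/2\le\varepsilon$. By (9), a cube of level $k$ is split exactly when $g(x_i)-f(x_i)<\theta$. Each later iteration therefore splits at most $d+1$ cubes.

Suppose fewer than $K/2$ cubes of level $k$ have been split. Then the sample still contains a pair $x_i,-x_i$, so $g(0)>0$. By Proposition 1, $g(0)$ is an average of values of $f$ at contact points. Some contact point thus has a positive value, and must be a center of level $k$. Its cube is split, so the algorithm continues.

This gives at least $K/(2d+2)$ iterations, each on at least $K$ points. Finally, $K=\Theta(\varepsilon^{-d})$. $\square$

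On these instances adaptive SOL is quadratically slower than the uniform version in [2]. The example depends on a carefully chosen tolerance and on SOL discarding the center of a cube when it splits it. It shows that the worst-case bound for the stated algorithm cannot be improved. It makes no claim about typical instances or about other algorithms.

## 6 Conclusion

The one-dimensional fact that an optimal bound is no steeper than its function survives in dimension at least three only on ellipsoids. It survives up to a factor $\sqrt2$ on boxes and on axis-parallel $\ell_p$ balls with $p\ge3/2$. On general regions a loss of order $d$ can be unavoidable in all coordinates, even when the optimal bound is unique. The exponent $2d$ in the time bound of SOL is attained as well. The exact constant for general bodies in their best coordinates remains open, between $1/12$ and $1$.
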